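# Coupled Subspaces without Linearity: A Threshold at Five Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled subspaces let a learner use target features that never occur in its labeled source data. The existing theory treats two domains and a linear predictor. Does perfect transfer survive when the predictor is only Lipschitz, the projections remain linear, and further unlabeled domains are available? We show that linearity is unnecessary for two domains, and for any chain of domains in which a word that has left the vocabulary never returns. In general there is a sharp threshold. With at most four domains, perfect transfer is decidable, and when it holds the minimax target regret decays polynomially. With five domains, perfect transfer is undecidable ($\Pi^0_2$-complete), and no computable rate covers all the cases in which it holds. This is so even for Gaussian inputs, known projections, and systems in which every linear predictor transfers at rate $1/n$.

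## 1 Introduction

A model trained on book reviews meets many new words when it is applied to reviews of kitchen appliances. Blitzer, Foster and Kakade [2] explained how such words can receive correct weights without target labels. In their model, each domain $d$ occupies a subspace $\mathcal X_d$ and has a projection $\Pi_d$ that retains all predictive information. One linear predictor is correct in both domains. If the shared subspace $\mathcal X_s\cap\mathcal X_t$ has the same image under $\Pi_t$ as all of $\mathcal X_t$, then source labels determine the target predictor. They call this *perfect transfer*.

They present linearity as a mild variant of covariate shift, and remark that the theory extends to more domains. We ask how much that extension depends on linearity. Figure 1 shows the difficulty. The DVD domain reveals that *flawless* can replace *excellent*, which determines every linear predictor on the kitchen domain. But it reveals this only for reviews without the word *cheap*. The function $\min(|x_1|,|x_3|)$ vanishes on books and DVDs and is nonzero on kitchen reviews.

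| Domain | Vocabulary | Projection retains |
|---|---|---|
| Books (source) | *cheap* ($x_1$), *excellent* ($x_2$) | $x_1,\ x_2$ |
| DVDs (unlabeled) | *excellent* ($x_2$), *flawless* ($x_3$) | $x_2+x_3$ |
| Kitchen (target) | *cheap* ($x_1$), *flawless* ($x_3$) | $x_1,\ x_3$ |

Figure 1: Three domains in which linear predictors transfer perfectly and Lipschitz predictors do not.

We prove three results for Lipschitz predictors. First, if each word occurs in a consecutive run of domains between source and target, the linear criterion remains exact (Theorem 4). Second, if the unlabeled domains overlap in a path or a ring, we characterize perfect transfer, decide it, and obtain polynomial rates (Theorem 6). This covers every system of at most four domains. Third, with five domains, passing from a target document to an equivalent source document can require running an arbitrary program. Neither a decision procedure nor a computable rate then exists (Theorem 8).

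Earlier analyses of adaptation rely on different mechanisms. Divergence bounds [1, 13] need similar distributions, and gradual self-training [12] needs small consecutive shifts. Nonparametric covariate shift rates [11, 18] need source mass near the target points. Here the target may lie almost surely outside the source support. The only identifiability criterion we know for this model is the linear one of [2].

Learnability is known to be undecidable when a hypothesis class is given by a program [5, 17]. Our input is only five vocabularies and five matrices. The closest undecidability results concern piecewise affine dynamics [3] and invariant sets of linear programs [10, 15]. We borrow the strategy of simulating a counter machine. Our constraints, however, are symmetric equalities on linear subspaces. They offer no inequality tests or branching, and a certificate of failure must be a globally Lipschitz function.

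## 2 Setting

Inputs lie in a finite-dimensional Euclidean space $\mathcal X$, whose coordinates we call words. There are finitely many domains, including a source $s$ and a target $t\ne s$. Only the source has labels. Domain $d$ has a principal subspace $\mathcal X_d\subseteq\mathcal X$. For statements about rates, $X$ is standard Gaussian on $\mathcal X_d$, and the label noise is independent and standard Gaussian.

**Assumption 1.** *(Identical Tasks) There is a Lipschitz $f:\mathcal X\to\mathbb R$ with $\mathbb E[Y\mid X,D=d]=f(X)$ for every $d$.*

### 2.1 Projections and Perfect Transfer

As in [2], we take the result of unsupervised learning in each domain as given.

**Assumption 2.** *(Dimensionality Reduction) Each domain has a known linear projection $\Pi_d$ such that $f=g_d\circ\Pi_d$ on $\mathcal X_d$ for some function $g_d$.*

A *system* is the list of pairs $(\mathcal X_d,\Pi_d)$, specified by rational matrices. It is a *vocabulary system* if each $\mathcal X_d$ is a coordinate subspace. A Lipschitz function satisfying Assumption 2 is *admissible*. Constants $C$ may depend on the system.

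The system has *perfect transfer* if every admissible function that vanishes on $\mathcal X_s$ also vanishes on $\mathcal X_t$. Since admissible functions form a vector space, this says that source values determine target values. It has *linear perfect transfer* if the same holds for linear admissible functions. Writing $K_d=\mathcal X_d\cap\ker\Pi_d$, duality shows that linear perfect transfer is equivalent to

$$\mathcal X_t\subseteq\mathcal X_s+\sum_d K_d. \tag{1}$$

In that case the target weights are a linear function of the source weights, so least squares learns linear predictors with target regret $O(1/n)$. For two domains, (1) is the condition $\Pi_t(\mathcal X_s\cap\mathcal X_t)=\Pi_t\mathcal X_t$ of [2].

Let $\mathcal F$ be the set of admissible 1-Lipschitz functions bounded by 1, and let $\|\cdot\|_d$ be the $L^2$ norm in domain $d$. The minimax target regret from $n$ source labels is

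$$\mathcal E_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_t^2 .$$

**Lemma 3.** *(Consistency) $\mathcal E_n\to0$ if and only if the system has perfect transfer.*

The proof is in Appendix A.

## 3 Transfer along Chains and Rings

Call $T:\mathcal X_t\to\mathcal X_s$ a *translation* if $f(x)=f(Tx)$ for every admissible $f$ and every $x\in\mathcal X_t$. A translation rewrites target documents in the source vocabulary, so its existence implies perfect transfer. Our first theorem finds one when the vocabulary drifts over time.

**Theorem 4.** *(Drifting Vocabularies) Suppose a vocabulary system can be ordered $s=d_0,\dots,d_m=t$ so that the domains containing each word are consecutive. Then linear perfect transfer, perfect transfer, and the existence of a linear translation are equivalent.*

*Proof.* It suffices to construct a linear translation from (1). Choose linear maps $T:\mathcal X_t\to\mathcal X_s$ and $k_i:\mathcal X_t\to K_{d_i}$ with $x=Tx+\sum_{i=1}^m k_i(x)$. Put

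$$x^{(i)}=Tx+\sum_{j\le i}k_j(x)=x-\sum_{j>i}k_j(x).$$

For $i<m$, a word with nonzero coefficient in $x^{(i)}$ occurs in a domain of index at most $i$ and in one of index at least $i+1$. It therefore occurs in both $d_i$ and $d_{i+1}$. So $x^{(i-1)}$ and $x^{(i)}$ both lie in $\mathcal X_{d_i}$ and differ by an element of $K_{d_i}$. Assumption 2 gives $f(Tx)=f(x^{(1)})=\dots=f(x)$. □

Any two subspaces are coordinate subspaces in a suitable basis. Thus the two-domain condition of [2] is necessary and sufficient without linearity. In Figure 1, the word *cheap* leaves and then returns.

For general systems we work in the reduced coordinates. For unlabeled domains $d,e$ (including $t$), define

$$V_d=\Pi_d\mathcal X_d,\qquad S_d=\Pi_d(\mathcal X_s\cap\mathcal X_d),\qquad R_{de}=\{(\Pi_dx,\Pi_ex):x\in\mathcal X_d\cap\mathcal X_e\}.$$

A family of Lipschitz functions $g_d:V_d\to\mathbb R$, $d\neq s$, is *compatible* if $g_d(v)=g_e(v')$ whenever $(v,v')\in R_{de}$.

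**Lemma 5.** *(Gluing)*

*(a) For every compatible family there is a Lipschitz $f$ with $f=g_d\circ\Pi_d$ on $\mathcal X_d$ for all $d\ne s$, and $\operatorname{Lip}f\le C\max_d\operatorname{Lip}g_d$. Perfect transfer holds if and only if every compatible family vanishing on all the $S_d$ has $g_t=0$.*

*(b) Let $V$ be a coordinate space. Prescribe a rational subspace $S\subseteq V$, and a rational subspace $R_{de}\subseteq V\times V$ for each pair of unlabeled domains. Suppose each of these domains takes part in an identity relation. Then one can compute a vocabulary system with these relations, with $V_d\cong V$, $S_t=S$, and all other $S_d=0$. It has $\mathcal X_s\subseteq\mathcal X_t$ and $\Pi_s=I$.*

*Proof.* (a) The functions $g_d\circ\Pi_d$ agree on intersections. For $x\in\mathcal X_d$ we have $\operatorname{dist}(x,\mathcal X_d\cap\mathcal X_e)\le C\operatorname{dist}(x,\mathcal X_e)$, since both sides are seminorms with the same kernel. Passing through a nearest point of the intersection shows that the glued function is Lipschitz. McShane's theorem extends it to $\mathcal X$.

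If the family vanishes on the $S_d$, we can include the zero function on $\mathcal X_s$ in the gluing, and the result is admissible. Conversely, an admissible $f$ yields a compatible family by composing with linear right inverses of the maps $\Pi_d:\mathcal X_d\to V_d$.

(b) For each vector $(v,v')$ in a basis of $R_{de}$, create a word used only by $d$ and $e$. Let $\Pi_d$ send it to $v$ and $\Pi_e$ send it to $v'$. For each vector $v$ in a basis of $S$, create a word used only by $s$ and $t$, which $\Pi_t$ sends to $v$. Each $\Pi_d:\mathcal X_d\to V$ is onto. Identifying $V$ with a subspace of $\mathcal X_d$ through a rational right inverse, and sending the other words to zero, makes it a projection. □

Loops permit a new kind of transfer. Take three unlabeled domains with $V=\mathbb R^2$. Let two relations be the identity and the third be rotation by $\arccos(3/5)$, and let $S$ be a line. The rotation has infinite order, so compatible functions are radial. Labels on a line then determine the predictor on the plane, although no linear translation exists. The proof of the next theorem shows that in a ring, such rotations are the only source of nonlinear translations.

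**Theorem 6.** *(Rings) Suppose each unlabeled domain has a nonzero shared subspace with at most two other unlabeled domains. This holds in every system of at most four domains. Then perfect transfer is decidable. When it holds, there is a Borel translation with $|Tx|\le C|x|$, and $\mathcal E_n=O(n^{-\gamma})$ for some $\gamma>0$.*

### 3.1 Coordinates on a Ring

Only the component of $t$ in the overlap graph of the unlabeled domains matters: in Lemma 5(a), we can set $g_d=0$ on the others. This component is a path or a cycle. Adding zero spaces and zero relations if needed, regard it as a ring of length $m\ge3$. Unroll it into periodic sequences $V_i$, $S_i$ and $R_i\subseteq V_i\times V_{i+1}$, for $i\in\mathbb Z$, with the target at position 0. A *step* moves between vectors related by some $R_i$, in either direction. A *walk* is a finite sequence of steps.

The maps $V_i\leftarrow R_i\to V_{i+1}$ form a representation of a cyclic quiver. Over any field, such a representation is a direct sum of intervals wound around the cycle and a part on which all maps are invertible [8, 16]; see also [4, Section 2]. Applied over $\mathbb Q$, this theorem gives the following coordinates.

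There are a space $B$, an invertible map $M:B\to B$, and a family of finite integer intervals $J$, called *strings*. The family is invariant under translation by $m$, with finitely many orbits. Each end of a string is marked open or closed, consistently with translation. A vector $v\in V_i$ has coordinates $v_B\in B$ and $v_J\in\mathbb R$ for $J\ni i$, such that:

- $(v,v')\in R_i$ exactly when $v_B=v'_B$, the coordinates agree on strings containing both $i$ and $i+1$, and the coordinate of any string with a closed end between $i$ and $i+1$ is zero.
- The vector with coordinates $(v_B,(v_J)_J)$ at position $i+m$ has coordinates $(Mv_B,(v_{J+m})_J)$ at position $i$.

These rational coordinates can be found by exhaustive search. We will repeatedly use the following consequence.

**(∗)** A walk remains a walk if we apply a map $\psi_J:\mathbb R\to\mathbb R$ with $\psi_J(0)=0$ to each string coordinate throughout. We may also replace its constant $B$-coordinate by any other.

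Let $Z_i$ be the set of vectors in $V_i$ that can walk to a zero vector. By (∗), it is a finite union of coordinate subspaces of the string coordinates. Also by (∗), it can be computed by searching the finite graph of $0/1$ string vectors at positions modulo $m$.

The next lemma supplies our counterexamples to transfer. Given a seminorm on $B$, measure distances in $V_i$ by $\|v\|=\max(|v_B|,\max_J|v_J|)$.

**Lemma 7.** *(Invariant Bumps) Suppose sets $O_i\subseteq V_i$ are closed under steps, and under setting to zero any string coordinate of absolute value less than $\varepsilon$. Then the functions $G_i(v)=(\varepsilon-\operatorname{dist}(v,O_i))_+$ agree across every step.*

*Proof.* Consider a step from $v\in V_i$ to $v'\in V_{i'}$, and $o\in O_i$ with $\|v-o\|<\varepsilon$. If the step requires $v_J=0$, then $|o_J|<\varepsilon$. Set all such $o_J$ to zero. This keeps $o$ in $O_i$ and does not increase the distance. Define $o'\in V_{i'}$ by copying the $B$-coordinate and the common strings from $o$, and the remaining strings from $v'$. Then $o$ steps to $o'$, and $\|v'-o'\|\le\|v-o\|$. Hence $G_{i'}(v')\ge G_i(v)$, and symmetry gives equality. □

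### 3.2 Proof of Theorem 6

*Case 1: $Z_0$ does not contain every string vector.* Let $L$ bound the lengths of the strings. If $x\in V_0$ has all string coordinates nonzero, its walks stay in $[-L,L]$. Otherwise, apply (∗) to normalize the strings through 0 and to erase the other coordinates. This would give a walk from the all-ones string vector to zero, contrary to the case assumption.

Each route in $[-L,L]$ from 0 to $i$ composes to a linear relation $\rho\subseteq V_0\times V_i$. Such a relation is the identity on $B$. On each string it is given by some of the equations $v_J=0$, $v'_J=0$ and $v_J=v'_J$. So there are finitely many of these relations, and we can list them by composing until no new one appears. We claim that perfect transfer holds exactly when

$$\rho^{-1}(S_i)=V_0\quad\text{for one of these relations.} \tag{2}$$

If (2) holds, a linear selection from $\rho$ with values in $S_i$, lifted to $\mathcal X_s$, gives a linear translation.

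If (2) fails, choose $x$ outside the finitely many proper subspaces $\rho^{-1}(S_i)$, with all string coordinates nonzero. Let $O_i$ be the set of vectors at position $i$ reachable from $x$. It is empty for $|i|>L$. Otherwise it is a finite union of affine subspaces disjoint from $S_i$, so it has positive distance from $S_i$, using any norm on $B$. Take $\varepsilon>0$ below these distances and below every $|x_J|$.

By (∗), Lemma 7 applies: use the map $\psi_J$ that sends the one small value to zero and fixes all other values. Then $g_d=\max_{i\equiv d\ (\mathrm{mod}\ m)}G_i$ is a compatible family. It vanishes on every $S_d$, while $g_t(x)=\varepsilon$.

*Case 2: $Z_0$ contains every string vector.* For a compatible family, put $h(b)=g_0(b,0)$. By (∗),

$$g_i(v)=h(v_B)\quad\text{whenever the string part of $v$ lies in }Z_i. \tag{3}$$

This covers all of $V_0$. Walking once around the ring gives $h=h\circ M$.

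Let $\Lambda$ be the space of linear functionals $\xi$ on $B$ with $\sup_{j\in\mathbb Z}|\xi M^j|<\infty$, and let $N\subseteq B$ be its annihilator. If $h$ is differentiable at $b$, then its derivative at $M^{-j}b$ is $dh(b)M^j$. Since $h$ is Lipschitz, $dh(b)\in\Lambda$. By Rademacher's theorem, $h$ is constant along $N$.

On $B/N$, the powers of $M$ are bounded, so their closure is a compact group $\Gamma$. Give $B/N$ a $\Gamma$-invariant norm. The function $h$ is $\Gamma$-invariant by continuity. Define the finite union of subspaces

$$U=\bigcup_{0\le i<m}\{v_B+N:\ v\in S_i,\ \text{the string part of $v$ lies in }Z_i\}.$$

We claim that perfect transfer holds exactly when

$$\Gamma U=B/N. \tag{4}$$

Suppose (4) holds. Given $x\in\mathcal X_t$, move $(\Pi_tx)_B+N$ into $U$ by an element of $\Gamma$. Then lift it to $\mathcal X_s$ using one of finitely many linear right inverses. By (3), this is a translation with $|Tx|\le C|x|$. A compact matrix group is real algebraic, so the choices can be made semialgebraic, hence Borel.

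Suppose instead that $\bar b\notin\Gamma U$. Let $O_i$ consist of the vectors with $v_B+N\in\Gamma\bar b$ and string part in $Z_i$. These sets are periodic, as are the seminorms induced from $B/N$. They satisfy Lemma 7 for every $\varepsilon$. In $V_i/N$, the compact set $\Gamma\bar b\times\{0\}$ misses the image of $S_i+Z_i$, which is a finite union of subspaces. So $\operatorname{dist}(O_i,S_i)>0$. For small $\varepsilon$, the $G_i$ form a compatible family that vanishes on the $S_i$ and is nonzero on $V_0$.

It remains to decide (4). By the Jordan form, $\Lambda$ is the real part of the sum of the eigenspaces of $M^\top$ with eigenvalues of modulus one. Thus $M$ is diagonalizable on $B/N$ over $\mathbb C$, with algebraic eigenvalues. By Kronecker's theorem, $\Gamma$ is cut out of the diagonal torus by the multiplicative relations among these eigenvalues. A basis for the multiplicative relations among given algebraic numbers is computable [14]; this method of computing a closure is also used in [7]. Condition (4) is then a first-order sentence over the reals with algebraic coefficients, and Tarski's algorithm decides it.

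Appendix A derives the polynomial rate from the translation. □

## 4 Transfer among Five Domains

Four unlabeled domains can form three independent loops. We use two of them to create symmetries, which turn linear equations into inequalities and comparisons. The third executes a program.

**Theorem 8.** *(Five Domains) Consider vocabulary systems with five domains that have linear perfect transfer.*

*(a) Deciding perfect transfer for these systems is $\Pi^0_2$-complete.*

*(b) For every computable sequence of positive rationals $\alpha_n\to0$, one of these systems has $\mathcal E_n\to0$ and $\sup_n\mathcal E_n/\alpha_n=\infty$.*

### 4.1 From Subspaces to Cones

Let $I$ be a finite set of *cells*, and let $\pi$ be a permutation of $I$. Let $\mathcal C\subseteq\mathbb R_+^I\times\mathbb R_+^I$ and $\mathcal D\subseteq\mathbb R_+^I$ be rational polyhedral cones. Call $G:\mathbb R_+^I\to\mathbb R$ *invariant* if $G(\pi y)=G(y)$ for all $y$, and $G(y)=G(y')$ for all $(y,y')\in\mathcal C$. For $v\in V=(\mathbb R^q)^I$, write $y(v)=(|v_\iota|^2)_{\iota\in I}$.

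**Lemma 9.** *(Cones) One can compute $q$ and a five-domain system as in Lemma 5(b) with $y(S_t)=\mathcal D$, whose compatible families are exactly those in which all four functions equal one Lipschitz function $G\circ y$ with $G$ invariant. This system has linear perfect transfer.*

*Proof.* Let the nonnegative integer vectors $(\zeta^j,\eta^j)$ generate $\mathcal C$. Given real parameters $u_j$, form $v_\iota$ by listing each $u_j$ exactly $\zeta^j_\iota$ times and padding with zeros. Form $v'_\iota$ in the same way from $\eta^j$. The pairs $(v,v')$ form a subspace $W$, and

$$(y(v),y(v'))=\sum_ju_j^2(\zeta^j,\eta^j).$$

So $W$ maps onto $\mathcal C$. Construct $S$ from $\mathcal D$ likewise, taking $q\ge2$ large enough for both.

Let $A$ rotate the first two coordinates of each cell $\iota$ by the complex number $\omega_\iota/\bar\omega_\iota$. Here the $\omega_\iota$ are Gaussian primes lying over distinct primes congruent to 1 modulo 4. The matrix $A$ is rational. By unique factorization, these rotations satisfy no multiplicative relation. Kronecker's theorem then shows that the closure of the powers of $A$ contains every rotation of each of these planes separately.

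Let $Q$ be the permutation matrix that moves cell $\iota$ to cell $\pi(\iota)$ and, at one cell of each cycle of $\pi$, also shifts the $q$ coordinates cyclically. A suitable power of $Q$ maps a given cell to itself by one cyclic shift. Conjugation therefore gives the rotations in all planes of consecutive coordinates of that cell, and these generate $SO(q)$. Hence a continuous function is invariant under $A$ and $Q$ exactly when it has the form $G\circ y$ with $G\circ\pi=G$.

Apply Lemma 5(b) to unlabeled domains $t,1,2,3$. Let $R_{t1},R_{t2},R_{t3}$ be the identity, let $R_{12}$ and $R_{23}$ be the graphs of $A$ and $Q$, and let $R_{31}=W$. The compatible families are as stated. They consist of even functions, so the only linear one is zero. □

### 4.2 Encoding a Program

A Fractran program [6], written in prime exponents, is a finite list of rules $a\in\mathbb Z^k$. From a configuration $c\in\mathbb N^k$ it moves to $c+a$, using the first rule for which $c+a\in\mathbb N^k$. If there is none, $c$ is *terminal*. Deciding whether a program halts from every configuration is $\Pi^0_2$-complete [9, Theorem 2.2]. We may assume that the last counter is a clock which every rule increments, since adding a clock does not affect halting. Let the integer $\Theta\geq1$ bound the absolute values of the entries of the rules, and put $\kappa=k2^{\Theta+1}$.

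A *payload* is a vector $p=(p_0,\dots,p_k)\in\mathbb R_+^{k+1}$. It is *generic* if its entries are positive and no $\log_2(p_i/p_0)$ with $i\ge1$ is an integer. It then encodes $c(p)\in\mathbb Z^k$, where $c_i(p)=\lfloor\log_2(p_i/p_0)\rfloor$.

We select the next instruction by minimizing a score. (Control by the smallest register also appears in the programming language known as the Waterfall Model.) For each *pattern* $\sigma\subseteq\{1,\dots,k\}\times\{0,\dots,\Theta\}$, let

$$\ell_\sigma(p)=\sum_{(i,\theta)\in\sigma}p_i+\sum_{(i,\theta)\notin\sigma}2^\theta p_0.$$

The minimum score satisfies

$$\ell(p):=\min_\sigma\ell_\sigma(p)=\sum_{i,\theta}\min(p_i,2^\theta p_0)\le(\kappa-1)p_0. \tag{5}$$

For generic $p$, the unique minimizer is $\{(i,\theta):c_i(p)<\theta\}$, which we call the pattern of $c(p)$. It determines whether $c(p)\in\mathbb N^k$ and, if so, which rule applies. Also, $\ell(p)\ge p_0$ when $c(p)\in\mathbb N^k$. Define

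$$F_\sigma p=\begin{cases}(p_0,2^{a_1}p_1,\dots,2^{a_k}p_k)&\text{if $\sigma$ is the pattern of a configuration using rule }a,\\ p/(2\kappa)&\text{if $\sigma$ is the pattern of a terminal configuration},\\ 0&\text{otherwise.}\end{cases}$$

Number the patterns $0,\dots,r-1$. A state $y\in\mathbb R_+^I$ has $r$ slots, each holding a score $e_j$ and a payload $p^j$. It also has $r+1$ memory cells $w_0,\dots,w_r$. The permutation $\pi$ shifts the slots cyclically and the memory cells cyclically. Since $r$ and $r+1$ are coprime, powers of $\pi$ perform these shifts independently.

Call a state *sorted* if $e_0=\min_je_j$ and $w_0=\min_lw_l$. Some power of $\pi$ sorts any state. For a sorted state, write $p=p^0$ and $\Delta=\kappa p_0-e_0$. Let $\mathcal D$ be the cone of sorted states with $\Delta\le0$. Let $\mathcal C$ be the graph, over the sorted states with $\Delta\ge0$, of the linear map $\Phi$ given by

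$$e'_j=\ell_j(p),\qquad p'^{\,j}=F_jp,\qquad w'=(w_0,\ \Delta,\ e_1-e_0,\dots,e_{r-1}-e_0).$$

All outputs are nonnegative. The map $\Phi$ executes every instruction in its own slot, and sorting selects the correct one. The memory records the smallest margin seen so far. This will let a continuous invariant function fall to zero near ties. Lemma 9 now turns the program into a five-domain system.

Suppose $p$ is generic, and apply $\Phi$ and sort. The new leading score is $\ell(p)$. By (5), the new payload $p'$ and the new value $\Delta'$ are as follows.

- **(i)** If $c(p)\notin\mathbb N^k$, then $p'=0$ and $\Delta'\le0$.
- **(ii)** If $c(p)$ is terminal, then $p'=p/(2\kappa)$ and $\Delta'\le-p_0/2$.
- **(iii)** Otherwise $p'$ is generic and encodes the successor of $c(p)$, and $\Delta'\ge p_0$. The entry $p_0$ and the fractional parts of the $\log_2(p_i/p_0)$ are unchanged.

**Lemma 10.** *(Halting) If the program halts from every configuration, the system has perfect transfer.*

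*Proof.* By Lemmas 5 and 9, it suffices to show that a continuous invariant $G$ vanishing on $\mathcal D$ is zero. Start from a state whose payloads are all generic. Alternately sort it and apply $\Phi$, stopping on entry to $\mathcal D$. By (i)–(iii), this takes finitely many steps. The value of $G$ never changes, so it was zero at the start. Such starting states are dense. □

### 4.3 Lipschitz Witnesses

Let $E\subseteq\mathbb N^k$ be closed under successors and predecessors. For generic $p$, define

$$h(p)=\mathbf 1[c(p)\in E]\cdot\operatorname{dist}(p_0,\mathbb R\setminus[1,2])\cdot\prod_{i=1}^k\Big(\operatorname{dist}\big(\log_2\tfrac{p_i}{p_0},\mathbb Z\big)-\tfrac14\Big)_+ ,$$

and set $h(p)=0$ otherwise. Define $h^*$ in the same way, using only the terminal configurations in $E$. For sorted states put

$$\mu(y)=\Big(\min\big\{\tfrac18,\ w_0,\ |\Delta|,\ 3\kappa-e_0,\ \min_{j\ne0}(e_j-e_0)\big\}\Big)_+,$$

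$$G_E(y)=\begin{cases}\mu(y)\,h(p)&\Delta\ge0,\\ \mu(y)\,h^*(2\kappa p)&\Delta\le0.\end{cases}$$

Extend $G_E$ to all states by $\pi$-invariance. This is well defined because $\mu=0$ when $\Delta=0$ or the least score is tied.

**Lemma 11.** *(Witnesses) $G_E$ is invariant, and $G_E\circ y$ is Lipschitz with a constant independent of $E$.*

*Proof.* Let $y$ be sorted with $\Delta\ge0$, and let $y'$ be a sorted version of $\Phi(y)$. If $p$ is not generic, then neither is any $F_jp$, so $G_E(y)=G_E(y')=0$. If $p$ is generic, each of (i)–(iii) gives $G_E(y')=\mu(y')h(p)$. It remains to show that $\mu(y')=\mu(y)$ when $h(p)\ne0$.

In that case $1\le p_0\le2$, and

$$|p_i-2^\theta p_0|\ge1-2^{-1/4}>\tfrac18\qquad\text{for all }i\geq 1,\ 0\le\theta\le\Theta.$$

So every other score of $y'$ exceeds its least score by more than $1/8$. By (ii) and (iii), $|\Delta'|\ge1/2$. The least scores of $y$ and $y'$ are both at most $2\kappa$, by $\Delta\ge0$ and by (5) respectively. Therefore

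$$\mu(y')=\min\{\tfrac18,\min_lw'_l\}=\mu(y).$$

For the Lipschitz bound, write

$$G_E=\sum_j\big(\mu_j^+h(p^j)+\mu_j^-h^*(2\kappa p^j)\big),$$

where

$$\mu_j^\pm=\Big(\min\big\{\tfrac18,\ \min_lw_l,\ \pm(\kappa p^j_0-e_j),\ 3\kappa-e_j,\ \min_{j'\ne j}(e_{j'}-e_j)\big\}\Big)_+.$$

A term vanishes unless $e_j<3\kappa$ and $p_0^j\le2$. It is therefore unchanged if every cell value inside $\mu_j^\pm$ is truncated at $4\kappa$. Since $\min(|v_\iota|^2,4\kappa)$ is Lipschitz in $v$, the truncated factors $\mu_j^\pm$ are bounded and Lipschitz in $v$.

On the supports of $h(p^j)$ and $h^*(2\kappa p^j)$, every entry of $p^j$ is at least $1/(2\kappa)$, and $p^j_0\le2$. There, $p_0^j$ and the logarithms of the entries have bounded gradients in $v$. The indicator of $E$ changes only where the product in $h$ vanishes on a neighborhood. So these factors are also bounded and Lipschitz, uniformly in $E$. □

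### 4.4 Proof of Theorem 8

For $c\in E$, let $y_c$ be the sorted state with $e_0=0$, all other scores and all memory cells equal to 1, and leading payload

$$p_0=\tfrac32,\qquad p_i=2^{c_i+1/2}p_0.$$

Set its other payloads to zero. Then $G_E(y_c)=4^{-k}/16$.

(a) Suppose the program fails to halt from some configuration. Let $E$ be the set of all such configurations. Then $h^*=0$, so $G_E$ vanishes on $\mathcal D$ but not everywhere. By Lemmas 5, 9 and 11, perfect transfer fails. Together with Lemma 10, this proves $\Pi^0_2$-hardness. Membership in $\Pi^0_2$ is proved in Appendix A.

(b) Consider a program that always halts. Its system has $\mathcal E_n\to0$ by Lemmas 3 and 10. Fix a configuration $c$ with running time $\tau(c)$, and write $|c|=\max_ic_i$. Let $E$ consist of all configurations that reach the same terminal configuration as $c$.

Glue $G_E\circ y$ using Lemma 5, rescale by a constant independent of $c$, and clip to $[-1,1]$. Since $\Pi_s=I$, this gives a function $f\in\mathcal F$. By the value at $y_c$, we have $f\ge1/C$ at a point of $\mathcal X_t$ of squared norm at most $C2^{|c|}$. The Lipschitz bound and the Gaussian density give

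$$\|f\|_t^2\ge2^{-C2^{|c|}}.$$

Source points map into $\mathcal D$. There, $G_E\ne0$ requires $2\kappa p$ to encode the unique terminal configuration in $E$, whose clock is at least $\tau(c)$. This forces $p_k\ge2^{\tau(c)}/(2\kappa)$. By Markov's inequality,

$$\Pr[f(X)\ne0\mid D=s]\le C2^{-\tau(c)}.$$

If $n\le2^{\tau(c)}/(2C)$, then with probability at least $1/2$ the function $f$ vanishes at all $n$ source inputs. On this event the data have the same law under $f$ and $-f$. Hence $\mathcal E_n\ge\|f\|_t^2/2$. After enlarging $C$, which depends only on the program, we obtain

$$\mathcal E_n\ge2^{-C2^{|c|}}\qquad\text{whenever }n\le2^{\tau(c)}/C. \tag{6}$$

Now suppose that every such system satisfied $\mathcal E_n=O(\alpha_n)$. For an integer $C\ge1$, let $n(C,c)$ be the least $n\geq1$ with $C\alpha_n<2^{-C2^{|c|}}$. This is computable. By (6), every program that always halts would satisfy $2^{\tau(c)}<C\,n(C,c)$ for some integer $C$ and all $c$. Halting from every configuration would then be equivalent to

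$$\exists C\ \forall c:\ \text{the program halts from $c$ within $C\,n(C,c)$ steps.}$$

This is a $\Sigma^0_2$ condition, which contradicts $\Pi^0_2$-completeness. □

## 5 Conclusion

The role of linearity in coupled subspaces depends on how the domains overlap. For two domains, and for drifting vocabularies, the linear criterion already gives a translation that works for every Lipschitz predictor. With three domains that criterion can fail, but conditions (2) and (4) replace it for up to four domains and for rings of any length. With five domains, no algorithm can replace it, and no computable rate can replace the linear $1/n$ rate.

These results assume exact projections, and the five-domain systems are worst-case constructions in high dimension. We have not determined the best exponent $\gamma$ or the computational complexity of the test in Theorem 6.

## References

[1] S. Ben-David, J. Blitzer, K. Crammer, and F. Pereira. Analysis of representations for domain adaptation. In *NIPS*, 2007.

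[2] J. Blitzer, D. Foster, and S. Kakade. Domain adaptation with coupled subspaces. In *AISTATS*, 2011.

[3] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou, and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoretical Computer Science*, 255, 2001.

[4] D. Burghelea and S. Haller. Topology of angle valued maps, bar codes and Jordan blocks. arXiv:1303.4328.

[5] M. Caro. Undecidability of learnability. arXiv:2106.01382.

[6] J. Conway. FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*, 1987.

[7] H. Derksen, E. Jeandel, and P. Koiran. Quantum automata and algebraic groups. *Journal of Symbolic Computation*, 39, 2005.

[8] P. Donovan and M. Freislich. *The Representation Theory of Finite Graphs and Associated Algebras*. Carleton Mathematical Lecture Notes, 1973.

[9] J. Endrullis, C. Grabmayer, and D. Hendriks. Complexity of Fractran and productivity. In *CADE*, 2009. arXiv:0903.4366.

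[10] N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, and J. Worrell. On the Monniaux problem in abstract interpretation. arXiv:1907.08257.

[11] S. Kpotufe and G. Martinet. Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics*, 49, 2021.

[12] A. Kumar, T. Ma, and P. Liang. Understanding self-training for gradual domain adaptation. In *ICML*, 2020.

[13] Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

[14] D. Masser. Linear relations on algebraic groups. In *New Advances in Transcendence Theory*, 1988.

[15] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146.

[16] L. Nazarova. Representations of quivers of infinite type. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[17] M. Schaefer. Deciding the Vapnik–Červonenkis dimension is $\Sigma_3^p$-complete. *Journal of Computer and System Sciences*, 58, 1999.

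[18] P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## A Appendix

*Proof of Lemma 3.* If perfect transfer fails, scale and clip a counterexample to obtain $f\in\mathcal F$ with $f=0$ on $\mathcal X_s$ and $\|f\|_t>0$. The source data cannot distinguish $f$ from $-f$, so $\mathcal E_n\ge\|f\|_t^2$ for all $n$.

Suppose perfect transfer holds. By Arzelà–Ascoli, $\mathcal F$ is compact under locally uniform convergence. Both $L^2$ norms are continuous in this topology, by dominated convergence. For $\varepsilon>0$, the function $\|f-f'\|_s$ is positive on the compact set $\{(f,f'):\|f-f'\|_t\ge\varepsilon\}$, so it is at least some $\delta>0$ there.

Run least squares over a finite $\delta/2$-net of $\mathcal F$ in $\|\cdot\|_s$. By Chebyshev's inequality and a union bound, it returns $\hat f\in\mathcal F$ with $\|\hat f-f\|_s<\delta$ with probability tending to one, uniformly in $f$. Hence $\limsup_n\mathcal E_n\le\varepsilon^2$. □

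*Proof of the rate in Theorem 6.* Let $\nu=\dim\mathcal X_s$. If $\nu=0$, the mean label suffices. Otherwise, partition $\mathcal X_s$ into cubes of side $\eta=n^{-1/(4\nu)}$, and put $r_n=\frac12\sqrt{\log n}$. Each cube meeting the ball of radius $r_n$ has probability at least

$$C^{-1}\eta^\nu e^{-(r_n+\sqrt\nu)^2/2}\ge C^{-1}e^{-\nu}n^{-1/2}.$$

Estimate $f$ on each cube by its mean label, clipped to $[-1,1]$, and by zero if the cube is empty. At every point of the ball, the mean squared error is $O(\eta^2+n^{-1/2})$. Predicting $\hat f(Tx)$ at a target point $x$ gives

$$\mathcal E_n\le O(\eta^2+n^{-1/2})+4\Pr\big[\,|X|>r_n/C\ \big|\ D=t\big].$$

The Gaussian tail is also bounded by a constant times a negative power of $n$. □

*Proof of membership in $\Pi^0_2$ in Theorem 8.* Consider finite chains from $x$ to $\mathcal X_s$ with two kinds of moves. A jump between any two points costs their distance. A move between two points of some $\mathcal X_d$ that differ by an element of $K_d$ is free. Let $\varphi(x)$ be the infimum of the total cost.

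The function $\varphi$ is 1-Lipschitz, admissible, and zero on $\mathcal X_s$. Every admissible $f$ vanishing on $\mathcal X_s$ satisfies $|f|\le(\operatorname{Lip}f)\,\varphi$. So perfect transfer is equivalent to $\varphi=0$ on $\mathcal X_t$.

All the subspaces involved are rational, so a chain from a rational point can be approximated by rational chains. Perfect transfer therefore says that for every rational $x\in\mathcal X_t$ and every integer $j\ge1$, there is a rational chain from $x$ to $\mathcal X_s$ of cost less than $1/j$. This is a $\Pi^0_2$ statement. □
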